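\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\begin{document}
\begin{center}
{\bf\large A Short Proof of the Integral Test for the Maximum Likelihood Estimator in Single Server Queues}

\vskip .4cm
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We give a short, self-contained proof of the integral test of Acharya and Singh for the maximum likelihood estimators in a $GI/G/1$ queue. Each half of the test comes from the martingale convergence theorem, applied to one integral of likelihood ratios. No Brownian approximation and no earlier integral test is used.
\end{abstract}

\noindent\textbf{Key Words:} $GI/G/1$ queue, Exponential families, Maximum likelihood estimator, Integral test, Mixture martingale.

\medskip
\noindent\textbf{AMS subject classifications:} 60K25, 60F15, 60G42, 62F12

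\section{Introduction}

Likelihood inference for queues goes back to Clarke (1957). For a $GI/G/1$ queue with interarrival and service laws in exponential families, Basawa and Prabhu (1988) established consistency and asymptotic normality of the maximum likelihood estimator (MLE), and Acharya (1999) bounded the error of the normal approximation. Acharya and Singh (2020) described the almost sure fluctuations of the MLE by an integral test, of the kind due to Kolmogorov and Petrowsky for Brownian motion and to Erd\H{o}s (1942) and Feller (1943) for sums. Their argument uses the Skorokhod embedding, Kolmogorov's test, and a truncation lemma of Jain, Jogdeo and Stout (1975).

Let $h$ be positive and nondecreasing, with $h(T)\to\infty$. It is an upper class function for a process $Z_T$ if $P\{Z_T>h(T)\text{ i.o. as }T\to\infty\}=0$, and a lower class function if this probability is $1$.

Our aim is to prove the test of Acharya and Singh, Theorem \ref{thm1} below, directly from the likelihood ratios $L_n(\lambda)$. The function $h$ determines a measure $\mu$ that is finite exactly when the test integral converges. If $\mu$ is finite, the martingale $\int L_n\,d\mu$ tends to $0$, which rules out late crossings of $h$. If $\mu$ is infinite, then $\int(L_n-1)\,d\mu$ is still a martingale. It would tend to $-\infty$ if the crossings stopped, and its upward jumps are too small to allow that. Their second result, Theorem \ref{thm2}, follows in a few lines.

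The first of these two arguments is the method of mixtures of Ville (1939) and Robbins and Siegmund (1970). Sato, Miyabe and Takemura (2016) and Balsubramani (2026) relate finite mixing measures to upper class functions. Wang, Agrawal and Ramdas (2026) show, for bounded observations, that mixtures with no atom at zero tend to zero. The work closest to ours is that of Sasai, Miyabe and Takemura (2015), who prove both halves of the test for self-normalized martingales by mixtures. Following Shafer and Vovk (2001), they obtain the divergent half by cutting time into cycles and, in each cycle, buying and selling a family of separately stopped martingales. Our contribution is to replace such a construction by the single martingale $\int(L_n-1)\,d\mu$, which we have not seen used for this purpose. The crossings are then obtained without cycles, correlation estimates, a zero--one law, or a truncation of $h$.

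\section{The Maximum Likelihood Estimator}

The interarrival times $u_1,u_2,\dots$ and the service times $v_1,v_2,\dots$ form two independent i.i.d.\ sequences, with densities on $(0,\infty)$
\[
f(u;\theta)=a_1(u)e^{\theta h_1(u)-k_1(\theta)},\qquad
g(v;\phi)=a_2(v)e^{\phi h_2(v)-k_2(\phi)}.
\]
As usual, the true values $\theta_0,\phi_0$ are interior points of the natural parameter sets, and $\sigma_1^2=k_1''(\theta_0)$ and $\sigma_2^2=k_2''(\phi_0)$ are positive. The first customer arrives at time $0$. Let $A(T)$ and $D(T)$ count the arrivals and departures in $(0,T]$, where $T$ runs through the positive reals. Thus $A(T)=\max\{n:U_n\le T\}$ with $U_n=u_1+\dots+u_n$.

The estimators of Basawa and Prabhu (1988) are defined by
\begin{equation}\label{mle}
k_1'(\hat\theta_T)=\frac1{A(T)}\sum_{i=1}^{A(T)}h_1(u_i),\qquad
k_2'(\hat\phi_T)=\frac1{D(T)}\sum_{i=1}^{D(T)}h_2(v_i).
\end{equation}
We put
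\[
m(T)=EA(T),\qquad I=\sigma_1^2\,m(T),\qquad Z_T=I^{1/2}(\hat\theta_T-\theta_0),
\]
and assume the two conditions of Acharya and Singh (2020).

\medskip\noindent\textbf{Condition C1:} For some positive $\varepsilon(T)\downarrow0$ with $T\varepsilon^2(T)\to\infty$,
\[
P\{|A(T)/EA(T)-1|\ge\varepsilon(T)\}=O(\varepsilon^{1/2}(T)),
\]
and likewise with $D$ in place of $A$.

\medskip\noindent\textbf{Condition C2:} This function satisfies
$\int_3^\infty t^{-1}(\log\log t)\,\varepsilon^{1/2}(t)\,dt<\infty$.

\medskip
In their paper the integral in C2 is printed over $(0,T)$, but it is used as a condition at infinity on the function in C1, and we have stated it so. Section \ref{ex} shows that the test is false under C1 alone.

The scores $X_i=(h_1(u_i)-k_1'(\theta_0))/\sigma_1$ are i.i.d.\ with mean $0$ and variance $1$. Near $0$ we have $\psi(\lambda):=\log Ee^{\lambda X_1}=\lambda^2/2+O(|\lambda|^3)$. Fix $b\in(0,1)$ such that $Ee^{4b|X_1|}<\infty$ and $\psi(\lambda)\ge\lambda^2/4$ on $[0,b]$. With $S_n=X_1+\dots+X_n$, the likelihood ratio of $\theta_0+\lambda/\sigma_1$ to $\theta_0$ is
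\[
L_n(\lambda)=e^{\lambda S_n-n\psi(\lambda)},
\]
a martingale in $n$ with mean $1$. Finally, write $x\vee y=\max(x,y)$ and
\[
z_n=1\vee\frac{S_n}{\sqrt n},\qquad p(x)=xe^{-x^2/2}.
\]
The function $p$ is strictly decreasing on $[1,\infty)$.

\section{Upper class and lower class functions for the MLE}

\begin{lem}\label{lem1}
Let $w:[1,\infty)\to(0,1]$ be nonincreasing. Then, almost surely,
\[
\limsup_{n\to\infty}\frac{w(n)}{p(z_n)}=0\ \text{ or }\ \infty
\]
according as $\int_1^\infty w(t)\,dt/t$ is finite or infinite.
\end{lem}

\begin{lem}\label{lem2}
Almost surely, for all large $T$ and with $n=A(T)$,
\[
\sqrt n\le T\le n^2\qquad\text{and}\qquad m(T)/n=1+O(1/\log\log n).
\]
\end{lem}

\begin{thm}\label{thm1}
Let $h$ be positive and nondecreasing, with $h(T)\to\infty$, and let
\[
J(h)=\int_1^\infty\frac{h(T)}{T}\,e^{-h^2(T)/2}\,dT .
\]
Then $P\{I^{1/2}(\hat\theta_T-\theta_0)>h(T)\text{ i.o. as }T\to\infty\}$ is $0$ if $J(h)<\infty$, and is $1$ if $J(h)=\infty$. The same holds for $(\sigma_2^2ED(T))^{1/2}(\hat\phi_T-\phi_0)$.
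\end{thm}

\begin{remark}
The convergence of $\int^\infty w(t)\,dt/t$ is unchanged when $w(t)$ is replaced by $w(t^c)$ with $c>0$. We use this freedom in place of any regularity of $h$. There is no such freedom in the size of $h$: if $h^2=2\log\log T+4\log\log\log T$ for large $T$, then $J(h)<\infty$ but $J((1-\delta)h)=\infty$ for $0<\delta<1$. The proof of Acharya and Singh (2020) passes from $h$ to $(1\pm\delta)h$, so the argument below also closes a gap there.
\end{remark}

\begin{thm}\label{thm2}
A function $h$ as in Theorem \ref{thm1} is in the upper or the lower class of $Z_T$ according as
$\int_3^\infty T^{-1}(\log\log T)\,P\{Z_T>h(T)\}\,dT$ is finite or infinite.
\end{thm}

\begin{proof}[Proof of Lemma \ref{lem1}]
Markov's inequality gives
$P\{\pm S_n>\sqrt n\log n\}\le n^{-2}e^{n\psi(\pm2/\sqrt n)}=O(n^{-2})$. So almost surely, for large $n$,
\begin{equation}\label{crude}
|S_n|\le\sqrt n\log n .
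\end{equation}
Write $z=z_n$, $x=\lambda\sqrt n$ and $\delta_n=8n^{-1/2}\log n$. The two estimates for $\psi$ give, for large $n$ and uniformly in $\lambda$,
\begin{align}
L_n(\lambda)&=(1+o(1))\,e^{xS_n/\sqrt n-x^2/2}, &&0\le\lambda\le\delta_n,\label{near}\\
L_n(\lambda)&\le e^{x\log n-x^2/4}\le 1/n, &&\delta_n\le\lambda\le b.\label{far}
\end{align}

\emph{The convergent case.} The measure $\mu(d\lambda)=w(1/\lambda)\,d\lambda/\lambda$ on $(0,b]$ is finite. Hence $M_n=\int L_n\,d\mu$ is a nonnegative martingale, and it has an almost sure limit $M$. By \eqref{far} and Fatou's lemma, $EM\le\mu(0,\delta]$ for every $\delta\in(0,b)$. Thus $M=0$.

If $z>1$, keep only the range $z\le x\le z+1$ of the integral. There $w(1/\lambda)\ge w(n)$ and $xz-x^2/2\ge(z^2-1)/2$. So \eqref{near} gives, for large $n$,
\[
M_n\ge\frac{w(n)\,e^{z^2/2}}{2(z+1)}\ge\frac{w(n)}{4p(z)} .
\]
If $z=1$, then $w(n)/p(z)=\sqrt e\,w(n)$, and $w(n)\to0$. Therefore $w(n)/p(z_n)\to0$.

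In particular, taking $w(t)=(1+\log t)^{-2}$ and using \eqref{crude}, we get
\begin{equation}\label{lil}
z_n^2\le6\log\log n\quad\text{for large $n$, almost surely.}
\end{equation}

\emph{The divergent case.} Now take $\mu(d\lambda)=w(\lambda^{-3})\,d\lambda/\lambda$ on $(0,b]$, which has infinite mass, and put
\[
N_n=\int(L_n-1)\,d\mu .
\]
For fixed $n$ we have $E(L_n(\lambda)-1)^2=e^{n\psi(2\lambda)-2n\psi(\lambda)}-1=O(\lambda^2)$. So $\int E|L_n-1|\,d\mu<\infty$, and $N_n$ is a martingale by Fubini's theorem.

Let $n$ be large and $\lambda\le\delta_n$. Then $w(\lambda^{-3})\le w(n)$. Also
$L_n-1\le L_n\min(1,\log L_n)\le L_n\min(1,xz)$. Hence, by \eqref{near},
\[
\int_0^{\delta_n}(L_n-1)\,d\mu\le2w(n)\,e^{z^2/2}\int_0^\infty e^{-(x-z)^2/2}\min(1/x,z)\,dx .
\]
Splitting at $x=z/2$ bounds the last integral by $\frac12z^2e^{-z^2/8}+2\sqrt{2\pi}/z=O(1/z)$. Together with \eqref{far}, this gives an absolute constant $C$ with
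\[
N_n\le C\,\frac{w(n)}{p(z_n)}-\frac12\,\mu(\delta_n,b].
\]
Since $\mu(\delta_n,b]\to\infty$, we have $N_n\to-\infty$ almost surely on the event that $w(n)/p(z_n)$ is bounded.

It remains to show that $P\{N_n\to-\infty\}=0$. This is the usual stopping argument for a martingale with dominated jumps (Doob 1953). Put $Y_n=\int_0^bL_n\,d\lambda$. Since $w\le1$, $\psi\ge0$, and $(e^{\lambda y}-1)/\lambda$ increases with $\lambda$,
\[
N_n-N_{n-1}\le\int_0^bL_{n-1}(\lambda)\,\frac{e^{\lambda|X_n|}-1}{\lambda}\,d\lambda\le b^{-1}e^{b|X_n|}\,Y_{n-1}.
\]
By \eqref{lil}, almost surely
\[
Y_n\le n^{-1/2}\int_{-\infty}^\infty e^{xz-x^2/4}\,dx=2\sqrt{\pi/n}\;e^{z^2}=O(n^{-1/3}).
\]
For an integer $K\ge1$, let $\tau_K$ be the first $n\ge0$ with $N_n>K$ or $Y_n>K(n+1)^{-1/3}$. Then
\[
N_{\min(n,\tau_K)}\le K+KV/b,\qquad V=\sup_{j\ge1}j^{-1/3}e^{b|X_j|},
\]
and $EV^4\le Ee^{4b|X_1|}\sum_jj^{-4/3}<\infty$. A martingale bounded above by an integrable variable has a finite limit almost surely. So $N_n$ has a finite limit almost surely on each event $\{\tau_K=\infty\}$. Almost every path with $N_n\to-\infty$ lies in one of these events, so such paths form a null set.
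\end{proof}

\begin{proof}[Proof of Lemma \ref{lem2}]
The renewal function $m$ is nondecreasing and unbounded, and it is continuous because $u_1$ has a density. By the elementary renewal theorem there is a constant $a$ with $m(T)\le aT$ for $T\ge1$. For every integer $k\ge1$,
\begin{equation}\label{double}
m(2T)\ge2k\,P\{U_{2k}\le2T\}\ge2k\,P\{A(T)\ge k\}^2 .
\end{equation}
With $k=\lfloor0.9\,m(T)\rfloor$, C1 gives $m(2T)\ge\frac32m(T)$ for large $T$. As $\frac32>\sqrt2$, it follows that $m(T)/\sqrt T\to\infty$. So both claims will follow from
\begin{equation}\label{ratio}
A(T)/m(T)=1+O(1/\log\log m(T))\quad\text{almost surely.}
\end{equation}

We use the sequence $s_j=e^{j/\log j}$ of Erd\H{o}s (1942), for which
\[
\log(s_j/s_{j-1})\sim1/\log j\sim1/\log\log s_j .
\]
The part of the integral in C2 over $[s_{j-1},s_j]$ is at least $(1+o(1))\varepsilon^{1/2}(s_j)$. Hence $\sum_j\varepsilon^{1/2}(s_j)<\infty$, and by monotonicity $\varepsilon(s_j)=O(j^{-2})$. For large $j$ choose $t_j$ with $m(t_j)=as_j$, so that $t_j\ge s_j$. By C1 and the Borel--Cantelli lemma, $A(t_j)/m(t_j)=1+O(j^{-2})$ almost surely. For $t_j\le T\le t_{j+1}$, the ratio $A(T)/m(T)$ lies between $A(t_j)/m(t_{j+1})$ and $A(t_{j+1})/m(t_j)$. Both are $1+O(1/\log j)$, which proves \eqref{ratio}.
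\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}]
We argue on a fixed path outside a null set, and constants may depend on the path. Let $T$ be large and $n=A(T)$. Equation \eqref{mle} reads $k_1'(\hat\theta_T)=k_1'(\theta_0)+\sigma_1S_n/n$. Since $k_1'$ has a smooth inverse near $k_1'(\theta_0)$, \eqref{crude} shows that $\hat\theta_T$ exists and that
\[
\sigma_1(\hat\theta_T-\theta_0)=\frac{S_n}{n}\,\bigl(1+O(n^{-1/2}\log n)\bigr).
\]
Lemma \ref{lem2} now gives $1\vee Z_T=z_n(1+O(1/\log\log n))$. By \eqref{lil}, $(1\vee Z_T)^2-z_n^2$ is bounded, so $p(1\vee Z_T)/p(z_n)$ is bounded away from $0$ and $\infty$.

Put $w(t)=p(1\vee h(t))$. Since $\sqrt n\le T\le n^2$, there are $c,C>0$ with
\[
c\,\frac{w(n^2)}{p(z_n)}\le\frac{p(h(T))}{p(1\vee Z_T)}\le C\,\frac{w(\sqrt n)}{p(z_n)} .
\]
The middle term exceeds $1$ exactly when $Z_T>h(T)$. If $J(h)<\infty$, the right side tends to $0$, by Lemma \ref{lem1} applied to $w(\sqrt t)$. If $J(h)=\infty$, the left side is unbounded, by Lemma \ref{lem1} applied to $w(t^2)$ and because $A(T)$ takes every positive integer value. This proves the theorem for $\hat\theta_T$.

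The same proof applies to $\hat\phi_T$ once we check the facts used about the counting process. The $k$th departure occurs at
\[
d_k=\max_{1\le i\le k}(U_{i-1}+v_i+\dots+v_k).
\]
These times are strictly increasing and have no atoms, and $D\le A+1$. So $D$ takes every positive integer value, and $ED(T)$ is continuous, unbounded and $O(T)$. Also $d_{2k-1}\le d_k+d_k'$, where $d_k'$ is the copy of $d_k$ formed from $(u_i,v_i)_{i\ge k}$. Hence $ED(2T)\ge(2k-1)(2P\{D(T)\ge k\}-1)$, which replaces \eqref{double}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
Here, and only here, we use the theorem of Acharya (1999) that under C1
\[
\sup_x|P\{Z_T\le x\}-\Phi(x)|=O(\varepsilon^{1/2}(T)),
\]
where $\Phi$ is the standard normal distribution function. Write $\ell=\log\log T$ and $h=h(T)$. By C2 and the relation $1-\Phi(x)\sim p(x)/(\sqrt{2\pi}\,x^2)$, the integral in the theorem is finite if and only if $J'=\int_3^\infty\ell h^{-2}p(h)\,dT/T$ is finite.

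If $J(h)<\infty$, monotonicity gives $p(h)=O(1/\log T)$. Then $h^2\ge\ell$ for large $T$, and so $J'<\infty$. Conversely, $p(h)\le4\ell h^{-2}p(h)+p(2\sqrt\ell)$ for large $T$, and $\int^\infty p(2\sqrt\ell)\,dT/T<\infty$. So $J'<\infty$ implies $J(h)<\infty$. Now apply Theorem \ref{thm1}.
\end{proof}

\section{Examples}\label{ex}

\textbf{The $M/M/1$ queue.} Here $A(T)$ is Poisson with mean $\theta_0T$, $\hat\theta_T=A(T)/U_{A(T)}$, and $I=T/\theta_0$. Take $\varepsilon(T)=T^{-2/5}$, as Acharya and Singh do. Then C2 holds, and Chebyshev's inequality gives the part of C1 concerning $A$, which is the only part used for $\hat\theta_T$ in Theorem \ref{thm1}. For instance, $(2\log\log T+c\log\log\log T)^{1/2}$ is in the upper class of $Z_T$ for $c>3$ and in the lower class for $c\le3$.

\medskip\noindent
\textbf{Condition C2 cannot be dropped.} Take exponential service times and $f(u;\theta)=\theta u^{-\theta-1}$ for $u>1$, with $\theta_0=1$. Then $\sigma_1=1$ and $\hat\theta_T=(1-S_n/n)^{-1}$, where $n=A(T)$.

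The weak law for this distribution states that $U_n/(n\log n)\to1$ in probability, and so $d_n/(n\log n)\to1$ in probability too. Hence $A(T)$ and $D(T)$ are asymptotic to $T/\log T$ in probability. Their means are also asymptotic to $T/\log T$. Indeed, Fatou's lemma gives the lower bound, and Wald's identity for the variables $\min(u_i,\delta T)$ gives $m(T)\le(1+\delta)T/\log(\delta T)$ for each $\delta>0$ and large $T$. Thus C1 holds if $\varepsilon$ decreases slowly enough.

For large $n$ put
\[
r_n=n(\log n)(\log\log n)(\log\log\log n),\qquad B_n=\{S_n>\sqrt n,\ u_{n+1}>r_n\}.
\]
Then $P(B_n)\sim(1-\Phi(1))/r_n$, so $\sum P(B_n)=\infty$. For $j\ne k$ we have $P(B_j\cap B_k)\le1/(r_jr_k)\le CP(B_j)P(B_k)$. By the lemma of Kochen and Stone (1964), these two properties imply $P\{B_n\text{ i.o.}\}>0$. On $B_n$, at the time $T=U_n\vee r_n$, we have $A(T)=n$ and $Z_T\ge(m(T)/n)^{1/2}$, where
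\[
m(T)/n\ge(1+o(1))(\log\log T)(\log\log\log n).
\]
So with positive probability $Z_T$ exceeds $2(\log\log T)^{1/2}$ for arbitrarily large $T$, although the test integral of this function converges.

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{0pt}}
\item {\bf Acharya, S. K.} (1999). On normal approximation for maximum likelihood estimation from single server queues, {\it Queueing Systems}, {\bf31}, 207--216.

\item {\bf Acharya, S. K. and Singh, S. K.} (2020). Upper and lower class functions for maximum likelihood estimator for single server queues, arXiv:2002.05949.

\item {\bf Balsubramani, A.} (2026). The multiply iterated law of the iterated logarithm: game-theoretic foundations of sequential detection boundaries, arXiv:2606.28324.

\item {\bf Basawa, I. V. and Prabhu, N. U.} (1988). Large sample inference from single server queues, {\it Queueing Systems}, {\bf3}, 289--304.

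\item {\bf Clarke, A. B.} (1957). Maximum likelihood estimates in a simple queue, {\it Ann. Math. Statist.}, {\bf28}, 1036--1040.

\item {\bf Doob, J. L.} (1953). {\it Stochastic Processes}, Wiley, New York.

\item {\bf Erd\H{o}s, P.} (1942). On the law of the iterated logarithm, {\it Ann. of Math.}, {\bf43}, 419--436.

\item {\bf Feller, W.} (1943). The general form of the so-called law of the iterated logarithm, {\it Trans. Amer. Math. Soc.}, {\bf54}, 373--402.

\item {\bf Jain, N. C., Jogdeo, K. and Stout, W. F.} (1975). Upper and lower functions for martingales and mixing processes, {\it Ann. Probab.}, {\bf3}, 119--145.

\item {\bf Kochen, S. and Stone, C.} (1964). A note on the Borel--Cantelli lemma, {\it Illinois J. Math.}, {\bf8}, 248--251.

\item {\bf Robbins, H. and Siegmund, D.} (1970). Boundary crossing probabilities for the Wiener process and sample sums, {\it Ann. Math. Statist.}, {\bf41}, 1410--1429.

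\item {\bf Sasai, T., Miyabe, K. and Takemura, A.} (2015). Erd\H{o}s--Feller--Kolmogorov--Petrowsky law of the iterated logarithm for self-normalized martingales: a game-theoretic approach, arXiv:1504.06398.

\item {\bf Sato, R., Miyabe, K. and Takemura, A.} (2016). Relation between the rate of convergence of strong law of large numbers and the rate of concentration of Bayesian prior in game-theoretic probability, arXiv:1604.07911.

\item {\bf Shafer, G. and Vovk, V.} (2001). {\it Probability and Finance: It's Only a Game!}, Wiley, New York.

\item {\bf Ville, J.} (1939). {\it \'Etude critique de la notion de collectif}, Gauthier-Villars, Paris.

\item {\bf Wang, H., Agrawal, S. and Ramdas, A.} (2026). Almost sure null bankruptcy of testing-by-betting strategies, arXiv:2602.08888.
\end{list}
\end{document}
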